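# Stochastic Nested ADMM without Matrix Inversion: The Sharp Threshold $\gamma\kappa<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex stochastic ADMM is usually made practical by linearizing its quadratic penalty, so that no matrix has to be inverted. We determine when this is legitimate. Let the constraint matrix $A$ of the smooth block have full row rank, let $\kappa$ be the condition number of $AA^T$, and let $\gamma$ be the dual stepsize. Some primal stepsize makes the method converge on all problems, for large penalties, if and only if $\gamma\kappa<2$. Beyond the threshold the method can cycle with one nonconvex penalty. With lasso penalties it can diverge geometrically, whatever the batch size. Below the threshold, a nested SARAH/SPIDER estimator finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3}+\kappa\epsilon^{-2})$ samples online and $\mathcal O(N+(\sqrt N+\kappa)\epsilon^{-2})$ samples for finite sums.

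## 1 Introduction

We study the problem of [Wang, 2019]:
$$\min_{x,y}\ F(x)+\sum_{j=1}^m r_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\qquad F=f_2\circ f_1,\quad f_i=\mathbf E_{\xi_i}f_{i,\xi_i}.\tag{1}$$
In the finite sum case $\xi_i$ is uniform on $N_i$ values, and we put $N=2N_1+N_2$.

The $x$-step of ADMM for (1) is a linear system involving $A^TA$. Wang suggests avoiding it with a proximal term that turns it into one gradient step. We ask for which matrices $A$ the method survives this shortcut, and what must change for the others.

## 2 Motivation and Previous Works

Let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of $AA^T$, and let $\rho$ be the penalty parameter. The shortcut uses the proximal matrix $G=\eta^{-1}I-\rho A^TA\succ0$, written $G/\eta$ in [Wang, 2019]. The SPIDER analysis there makes a constant $\Lambda_2$ positive, which requires $\|G\|<\rho\sigma_{\min}/\sqrt{12}$. But $\|G\|>\rho(\sigma_{\max}-\sigma_{\min})$. That argument therefore needs $\kappa<1+1/\sqrt{12}$, however large $\rho$ is.

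Nonconvex proximal ADMM with $\gamma\in(0,2)$ is analyzed in [Gonçalves et al., 2017] and [Boţ and Nguyen, 2020], under conditions that also tie $\rho$ to the size of the proximal matrix. Two works are closest to ours. [Bolte et al., 2018] treat the linearized method with one penalty and $\gamma=1$, assuming $\kappa<2$. [Yuan, 2024] handles any full row rank matrix with an increasing penalty and a small dual stepsize of order $1/\kappa$, so the idea of shortening the dual step is not ours. Both give sufficient conditions. We know of no earlier proof that a restriction on $\kappa$ is necessary.

For convex problems, small dual steps appear in [Hong and Luo, 2017]. The upper limit in (2) below is the known optimal one for the linearized augmented Lagrangian method [He et al., 2020]. Exact multi-block ADMM can fail to converge [Chen et al., 2016; Xu and Wang, 2026]. Our examples have a different cause: the last block is smooth and has full row rank, and the failure comes from linearizing it.

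## 3 Contribution

Write the primal stepsize as $\eta=\alpha/\rho$. We show that convergence is governed by the window
$$\frac{2\gamma}{2+\gamma}<\alpha\sigma_{\min}\le\alpha\sigma_{\max}<\frac{4}{2+\gamma},\tag{2}$$
which contains some $\alpha$ exactly when $\gamma\kappa<2$.

- Inside the window, the method converges with a fixed penalty for any number of nonconvex $r_j$. The window cannot be widened (Theorem 5.1). In particular, the hypothesis $\kappa<2$ of [Bolte et al., 2018] is sharp. Under the restrictions $\gamma=1$ and $G\succ0$ of [Wang, 2019], the threshold is $\kappa<3/2$.
- Convexity does not widen the window. Lasso blocks give geometric divergence on every sample path (Theorem 5.2).
- Larger proximal terms on $y$ are an expensive remedy. With one nonconvex block and $\gamma=1$, they must grow at least like $\kappa^{3/2}$ (Theorem 5.3).
- With $\gamma=1/(2\kappa)$, the conditioning enters the sample complexity only additively (Section 7). In the SPIDER-ADMM bounds of [Huang et al., 2019; Wang, 2019] it multiplies the leading $\epsilon$-dependent term.

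## 4 Assumptions and Notations

1. $A\in\mathbf R^{p\times d}$ has full row rank, and $\kappa=\sigma_{\max}/\sigma_{\min}$.
2. $F$ is $L$-smooth. We enlarge $L$ so that $L^2\ge\sigma_{\min}$.
3. Each $r_j$ is proper, lower semicontinuous and bounded below. The optimal value $\Phi^*$ of (1) is finite.

Sections 6 and 7 also use the following, with differences of Jacobians measured in the Frobenius norm.

4. Each $f_{i,\xi_i}$ is $\ell_i$-Lipschitz with $L_i$-Lipschitz derivative, and $L\ge\ell_1^2L_2+\ell_2L_1$.
5. At every point, the variances of $f_{1,\xi_1}$, $f'_{1,\xi_1}$, $f'_{2,\xi_2}$ are at most $\delta^2,\sigma_1^2,\sigma_2^2$.

Write $By=\sum_jB_jy_j$ and $w=Ax+By-c$. The augmented Lagrangian is
$$\mathcal L_\rho(x,y,z)=F(x)+\sum_jr_j(y_j)-\langle z,w\rangle+\frac\rho2\|w\|^2.$$
Throughout, $\alpha>0$, $0<\gamma<2$, and
$$\Lambda=\alpha AA^T,\qquad P=(AA^T)^{-1}A,\qquad\chi=\frac2{2-\gamma},\qquad\theta=\frac{2-\gamma}{2+\gamma}.$$
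Condition (2) says that $\|I-\Lambda\|<\theta$. The matrix $P$ occurs only in the analysis.

**Definition 4.1.** With $\partial$ the limiting subdifferential, let
$$\mathcal E(x,y,z)=\|\nabla F(x)-A^Tz\|^2+\sum_j\operatorname{dist}\big(B_j^Tz,\partial r_j(y_j)\big)^2+\|Ax+By-c\|^2.$$
A random point is *$\epsilon$-stationary* if $\mathbf E\,\mathcal E\le\epsilon^2$.

## 5 Main Result

**Algorithm 1 (inverse-free ADMM).** Choose $\rho,\alpha,\gamma$ and $\tau_j\ge\rho\|B_j\|^2$, and put $\eta=\alpha/\rho$. Start from $(x^0,y^0,z^0)$ with every $r_j(y_j^0)$ finite. For $k=0,\dots,K-1$:

1. Form an estimate $v^k$ of $\nabla F(x^k)$.
2. For $j=1,\dots,m$, let $w^{k,j}=Ax^k+\sum_{i<j}B_iy_i^{k+1}+\sum_{i\ge j}B_iy_i^k-c$ and take
$$y_j^{k+1}\in\operatorname{prox}_{r_j/\tau_j}\big(y_j^k+\tau_j^{-1}B_j^T(z^k-\rho w^{k,j})\big).$$
3. Put $\hat z^k=z^k-\rho(Ax^k+By^{k+1}-c)$ and $g^k=v^k-A^T\hat z^k$. Set $x^{k+1}=x^k-\eta g^k$.
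4. Set $z^{k+1}=z^k-\gamma\rho w^{k+1}$.

Output $(x^{k+1},y^{k+1},\hat z^k)$ for a uniformly random $k$.

Step 2 minimizes $\mathcal L_\rho+\frac12\|y_j-y_j^k\|_{H_j}^2$ over $y_j$, where $H_j=\tau_jI-\rho B_j^TB_j$. The linearized method of [Wang, 2019] has $\gamma=1$, $\alpha\sigma_{\max}<1$ and $\tau_j\ge\rho\|B_j\|^2+1$. We write $e^k=v^k-\nabla F(x^k)$ and $\mathcal E_k=\mathcal E(x^{k+1},y^{k+1},\hat z^k)$.

**Definition 5.1.** The pair $(\alpha,\gamma)$ is *safe for $A$* if the following holds for every problem with this $A$ that satisfies Assumptions 1–3. For all sufficiently large $\rho$, Algorithm 1 with exact gradients and $\tau_j=\rho\|B_j\|^2+1$ has $\mathcal E_k\to0$ from every starting point.

### 5.1 Inside the Window

In this subsection, assume (2) and $\tau_j>\rho\|B_j\|^2$. Since $1+2\gamma\chi^2=\theta^{-2}$,
$$\varphi(\lambda):=1-\frac\lambda2-\gamma\chi^2\frac{(1-\lambda)^2}{\lambda}=\frac{1-(1-\lambda)^2/\theta^2}{2\lambda}.$$
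Hence the minimum $\mu$ of $\varphi$ over the eigenvalues of $\Lambda$ lies in $(0,1)$. Choose $\rho$ so large that
$$\omega:=\frac{\chi L}{\rho}\sqrt{\frac{\alpha}{\gamma\sigma_{\min}}}\le\frac\mu{12}.\tag{3}$$
This condition does not involve $m$, $B_j$ or $r_j$. From $\gamma/2<\alpha\sigma_{\min}<2$, $\chi\ge1$ and $\gamma/\chi\le1/2$ we get
$$\frac\gamma\alpha\|P\|^2\le2,\qquad L\eta\le\omega,\qquad\rho\sigma_{\min}\ge8\chi L.\tag{4}$$

Our potential is an exact augmented Lagrangian of the type introduced in [Di Pillo and Grippo, 1979]:
$$R_k=\mathcal L_\rho(x^k,y^k,z^k)+\frac\chi\rho\|a^k\|^2,\qquad a^k=z^k-P\nabla F(x^k).$$
The sharp constant comes from accounting for the dual step with an identity, and then treating each singular direction of $A$ separately.

**Lemma 5.1 (Identity for the dual variable).** Put
$$u=\rho w^{k+1},\qquad\beta^k=\chi\big[(I-\Lambda)Pg^k-Pe^k\big],\qquad h^k=u-\beta^k,\qquad a'=a^k-\gamma u.$$
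Then
$$\gamma\|u\|^2+\chi\big(\|a'\|^2-\|a^k\|^2\big)=\gamma\|\beta^k\|^2-\gamma\|h^k\|^2,\qquad\|a'\|\le\|h^k\|+\|\beta^k\|.$$

*Proof.* Step 3 gives $u=z^k-\hat z^k-\alpha Ag^k$ and $\hat z^k=Pv^k-Pg^k$. Since $\alpha A=\Lambda P$, we obtain $u=a^k+\beta^k/\chi$. Therefore $a^k+a'=(2-\gamma)h^k$, and
$$\chi(\|a'\|^2-\|a^k\|^2)=-2\gamma\langle u,h^k\rangle.$$
Adding $\gamma\|u\|^2$ proves the identity. The inequality follows from $a'=(1-\gamma)h^k-\frac\gamma2\beta^k$. ∎

Write
$$\mathsf g_k=\|g^k\|,\qquad\mathsf h_k=\sqrt{\gamma/\alpha}\,\|h^k\|,\qquad\mathsf e_k=\|e^k\|,\qquad\mathsf Y_k=\sum_j\|y_j^{k+1}-y_j^k\|_{H_j}^2.$$

**Lemma 5.2 (Point convergence).** For every $k$ we have $R_k\ge\Phi^*$ and
$$R_{k+1}\le R_k-\frac12\mathsf Y_k-\frac{\eta\mu}2(\mathsf g_k^2+\mathsf h_k^2)+\frac{27\chi^2\eta}{\mu}\mathsf e_k^2.$$

*Proof.* We drop the index $k$ where possible. Step 2 lowers $\mathcal L_\rho$ by at least $\mathsf Y/2$. By smoothness, step 3 changes it by at most
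$$\eta\Big[-\mathsf g^2+\langle e,g\rangle+\frac\alpha2\|Ag\|^2+\frac{L\eta}2\mathsf g^2\Big].$$
Step 4 raises it by $\gamma\|u\|^2/\rho$.

Next, $a^{k+1}=a'-D$, where $D=P(\nabla F(x^{k+1})-\nabla F(x^k))$ satisfies $\chi\|D\|\le\omega\sqrt{\alpha\gamma}\,\mathsf g$. Put $\mathsf b=\sqrt{\gamma/\alpha}\,\|\beta\|$. Lemma 5.1 and (4) give
$$\frac{R_{k+1}-R_k+\mathsf Y/2}{\eta}\le-\mathsf g^2+\frac\alpha2\|Ag\|^2+\mathsf b^2-\mathsf h^2+\mathsf e\mathsf g+\frac{\omega+\omega^2}2\mathsf g^2+2\omega\mathsf g(\mathsf h+\mathsf b).\tag{5}$$

Let $\mathsf b_0=\chi\sqrt{\gamma/\alpha}\,\|(I-\Lambda)Pg\|$. Let $\lambda_i$ be the eigenvalues of $\Lambda$, and let $g_i$ be the coordinates of $g$ along the corresponding right singular vectors of $A$. Then
$$\frac\alpha2\|Ag\|^2+\mathsf b_0^2=\sum_{i=1}^p\big(1-\varphi(\lambda_i)\big)g_i^2\le(1-\mu)\mathsf g^2.$$
In particular $\mathsf b_0\le\mathsf g$. By (4), $\mathsf b\le\mathsf b_0+\sqrt2\chi\mathsf e$. Using also $2\omega\mathsf g\mathsf h\le\mathsf h^2/2+2\omega^2\mathsf g^2$, we bound the right side of (5) by
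$$-\Big(\mu-\frac52(\omega+\omega^2)\Big)\mathsf g^2-\frac12\mathsf h^2+\big(1+2\sqrt2\chi(1+\omega)\big)\mathsf e\mathsf g+2\chi^2\mathsf e^2.$$
By (3), $\frac52(\omega+\omega^2)\le\mu/4$. The mixed term is at most $5\chi\mathsf e\mathsf g\le\frac\mu4\mathsf g^2+\frac{25\chi^2}\mu\mathsf e^2$. This proves the descent inequality.

For the lower bound, note that $(x-P^Tw,y)$ is feasible. Smoothness gives
$$\Phi^*\le F(x)+\sum_jr_j(y_j)-\langle P\nabla F(x),w\rangle+\frac{L}{2\sigma_{\min}}\|w\|^2.$$
With (4), this yields $R_k-\Phi^*\ge\frac\rho4\|w\|^2-\langle a,w\rangle+\frac1\rho\|a\|^2\ge0$. ∎

Put $\Delta=R_0-\Phi^*$, $\Sigma_K=\sum_{k<K}\mathsf e_k^2$, and
$$\nu=\frac{\big(\rho\sum_j\|B_j\|^2+\max_j\tau_j\big)^2}{\min_j(\tau_j-\rho\|B_j\|^2)},\qquad\Gamma=\max\{\eta\nu,\ 3/\mu\}.$$

**Lemma 5.3 (Stationary point convergence).** For any sequence of estimates $v^k$,
$$\sum_{k<K}\mathcal E_k\le\Gamma\Big(\frac{2\Delta}\eta+\frac{55\chi^2}\mu\Sigma_K\Big),\qquad\sum_{k<K}\|x^{k+1}-x^k\|^2\le\frac{2\eta\Delta}\mu+\frac{54\chi^2\eta^2}{\mu^2}\Sigma_K.$$

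*Proof.* Summing Lemma 5.2 gives
$$\sum_{k<K}\Big(\frac{\mathsf Y_k}\eta+\mu(\mathsf g_k^2+\mathsf h_k^2)\Big)\le\frac{2\Delta}\eta+\frac{54\chi^2}\mu\Sigma_K.\tag{6}$$
This implies the second claim. For the first, we bound the three parts of $\mathcal E_k$.

Optimality in step 2 gives
$$\rho B_j^T\sum_{i>j}B_i(y_i^{k+1}-y_i^k)-H_j(y_j^{k+1}-y_j^k)\in\partial r_j(y_j^{k+1})-B_j^T\hat z^k.$$
The block matrix with entries $B_j^TB_i$ for $i>j$, and zero elsewhere, has norm at most $\sum_j\|B_j\|^2$. So the $y$-part is at most $\nu\mathsf Y_k$.

For the $x$-part, $\|\nabla F(x^{k+1})-A^T\hat z^k\|\le(1+\omega)\mathsf g_k+\mathsf e_k$.

Finally, $\rho w^{k+1}=h^k+\beta^k$, and $L^2\ge\sigma_{\min}$ gives $\alpha/(\gamma\rho^2)\le\omega^2/\chi^2$. Hence $\|w^{k+1}\|^2\le3\omega^2(\mathsf h_k^2+\mathsf g_k^2+2\mathsf e_k^2)$.

Together, $\mathcal E_k\le\nu\mathsf Y_k+3(\mathsf g_k^2+\mathsf h_k^2+\mathsf e_k^2)$. Now apply (6) and $\Gamma\ge3$. ∎

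### 5.2 Outside the Window

Let $\mathbf u_1,\dots,\mathbf u_p$ be orthonormal eigenvectors of $AA^T$, in increasing order of eigenvalue. With $\zeta^k=z^k/\rho$ and $s^k=-\hat z^k/\rho$, Algorithm 1 gives
$$\begin{aligned}s^k&=w^k-\zeta^k+B(y^{k+1}-y^k),\\ w^{k+1}&=\zeta^k+(I-\Lambda)s^k-\eta Av^k,\\ \zeta^{k+1}&=\zeta^k-\gamma w^{k+1}.\end{aligned}\tag{7}$$
Since $A$ is onto, $w^0$ and $\zeta^0$ can be prescribed freely for any $y^0$.

**Lemma 5.4 (A scalar recursion).** For real $b<1$, let $T_b$ be the linear map on $\mathbf R^2$ given by $w^+=\zeta+b(w-\zeta)$, $\zeta^+=\zeta-\gamma w^+$.

- If $b>-\theta$, both eigenvalues lie in the open unit disc.
- If $b\le-\theta$, one eigenvalue lies in $(0,1)$ and the other is at most $-1$, strictly so if $b<-\theta$.
- No eigenvector has $w=0$.

*Proof.* The characteristic polynomial is $X^2-(1-\gamma+(1+\gamma)b)X+b$. Its values at $1,0,-1$ are $\gamma(1-b)$, $b$ and $(2+\gamma)(b+\theta)$. In the first case it is positive at $\pm1$ and $|b|<1$, which is the stability criterion for a real quadratic. In the second case the signs locate the roots. Finally, $w=0$ gives $w^+=(1-b)\zeta$, which vanishes only for $\zeta=0$. ∎

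For a nonempty closed set $C\subset\mathbf R^p$, let $\mathcal P(C)$ be problem (1) with $m=1$, $B_1=-I$, $c=0$, $F=0$ and $r_1$ the indicator of $C$. It asks for $x$ with $Ax\in C$. We run it with $v^k=0$ and write $t=\tau_1/\rho$. Step 2 becomes
$$y^{k+1}\in\operatorname{proj}_C\big(y^k+(w^k-\zeta^k)/t\big).\tag{8}$$

**Lemma 5.5 (Failure with one block).**

(a) If $\alpha\sigma_{\max}\ge4/(2+\gamma)$, then for all $\rho$ and $t$, $\mathcal P(\{0\})$ has an orbit with $\inf_k\|w^k\|>0$.

(b) If $\alpha\sigma_{\min}<2\gamma/(2+\gamma)$, then $M=(1-\alpha\sigma_{\min})/\theta>1$. For all $\rho$ and $1\le t<2M/(1+M)$, $\mathcal P(\{\pm\mathbf u_1\})$ has an orbit of period two with $w^k\ne0$.

*Proof.* (a) Here $y^k=0$. By (7), the $\mathbf u_p$-coordinates of $(w^k,\zeta^k)$ evolve by $T_b$ with $b=1-\alpha\sigma_{\max}\le-\theta$. Start at an eigenvector whose eigenvalue is at most $-1$.

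(b) Take
$$y^0=\mathbf u_1,\qquad w^0=-\frac{4M}{(1+M)(2+\gamma)}\mathbf u_1,\qquad\zeta^0=-\frac\gamma2w^0,$$
with $x^0$ in the range of $A^T$. Then $w^0-\zeta^0=-\frac{2M}{1+M}\mathbf u_1$, so (8) forces $y^1=-\mathbf u_1$. Now (7) gives $s^0=\frac2{1+M}\mathbf u_1$, $w^1=-w^0$ and $\zeta^1=-\zeta^0$. Since $x^1$ is in the range of $A^T$, also $x^1=-x^0$. By symmetry, the next step returns to the start. ∎

If $\alpha\sigma_{\max}<4/(2+\gamma)$, the cycle in (b) attracts all nearby $(w^0,\zeta^0)$. Indeed, the projection is locally constant along the cycle, so small deviations evolve by the stable maps $T_{1-\lambda_i}$.

**Theorem 5.1 (The threshold).** The pair $(\alpha,\gamma)$ is safe for $A$ if (2) holds. It is not safe if $\alpha\sigma_{\min}<2\gamma/(2+\gamma)$ or $\alpha\sigma_{\max}\ge4/(2+\gamma)$. Consequently,
$$\boxed{\ \text{some }\alpha>0\text{ makes }(\alpha,\gamma)\text{ safe for }A\iff\gamma\kappa<2.\ }$$
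For $\gamma=1$, a safe $\alpha$ with $\alpha\sigma_{\max}<1$ exists if and only if $\kappa<3/2$.

*Proof.* Under (2) and (3), Lemma 5.3 with $\Sigma_K=0$ gives $\sum_k\mathcal E_k<\infty$. The negative claims follow from Lemma 5.5, since $t=1+1/\rho\to1$.

If $\gamma\kappa<2$, some $\alpha$ satisfies (2). If $\gamma\kappa\ge2$, then $\alpha\sigma_{\max}<4/(2+\gamma)$ implies $\alpha\sigma_{\min}<2\gamma/(2+\gamma)$, so no $\alpha$ is safe. The last claim follows in the same way from the interval $(2/3,1)$. ∎

The next theorem shows that the same limits apply to convex Lipschitz penalties, even if the $\tau_j$ are enlarged by a fixed factor.

**Theorem 5.2 (Divergence with lasso blocks).** Let $p\ge2$, $\bar t>1$ and $0<\bar\alpha\sigma_{\min}<2\gamma/(2+\gamma)$. There are unit vectors $B_1,\dots,B_m\in\mathbf R^p$ with the following property. Take any $c$, any convex Lipschitz $r_j:\mathbf R\to\mathbf R$, any $\rho>0$, any $\tau_j\in[\rho,\bar t\rho]$, any $\alpha\le\bar\alpha$ and any bound $\bar v$. From every starting point outside the slab between two parallel hyperplanes, $\|w^k\|\to\infty$ geometrically whenever $\sup_k\|v^k\|\le\bar v$.

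If $p\ge3$ and $\gamma\kappa>2$, a single choice of $B_1,\dots,B_m$ has this property for all $\alpha>0$.

*Proof.* The proximal map of a Lipschitz function moves points by a bounded amount. Thus step 2 gives
$$s^k=Q(w^k-\zeta^k)+\mathcal O(1),\qquad Q=\Big(I-\frac\rho{\tau_m}B_mB_m^T\Big)\cdots\Big(I-\frac\rho{\tau_1}B_1B_1^T\Big).$$
Here $\mathcal O(1)$ is bounded independently of $k$ and of the starting point. With $W=(I-\Lambda)Q$, (7) becomes
$$w^{k+1}=\zeta^k+W(w^k-\zeta^k)+\mathcal O(1),\qquad\zeta^{k+1}=\zeta^k-\gamma w^{k+1}.$$

Suppose $W$ has a real eigenvalue $b<-\theta$, with left eigenvector $\mathbf l$. Then $(\mathbf l^Tw^k,\mathbf l^T\zeta^k)$ evolves by $T_b$ plus a bounded term. In the eigenbasis of Lemma 5.4, the stable coordinate stays bounded. The other coordinate satisfies $|\phi_{k+1}-\varsigma\phi_k|\le C_0$ for some $\varsigma<-1$ and some constant $C_0$. With $C_1=C_0/(|\varsigma|-1)$,
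$$|\phi_k|-C_1\ge|\varsigma|^k(|\phi_0|-C_1).$$
The number $\phi_0$ is a nonconstant affine function of the starting point, and the unstable eigenvector has $w\ne0$. So $\|w^k\|$ grows geometrically outside the slab $|\phi_0|\le C_1$.

To produce such an eigenvalue, we use the classical fact that a chain of nearby projections rotates a vector with little loss. Since $1-\bar\alpha\sigma_{\min}>\theta$, there is $n\ge3$ with
$$(1-\bar\alpha\sigma_{\min})\cos^n(\pi/n)>\theta.\tag{9}$$
In the plane $E=\operatorname{span}(\mathbf u_1,\mathbf u_2)$, let $\mathbf d_i=\cos(i\pi/n)\mathbf u_1+\sin(i\pi/n)\mathbf u_2$, and let $\mathbf n_i\in E$ be a unit vector orthogonal to $\mathbf d_i$. Let the list of the $B_j$ be $\mathbf n_1,\dots,\mathbf n_n$, each repeated $n'$ times in a row.

The plane $E$ is invariant under $Q$ and $\Lambda$. On $E$, the $i$th group of factors of $Q$ equals $\mathbf d_i\mathbf d_i^T+\varepsilon_i\mathbf n_i\mathbf n_i^T$, where $0\le\varepsilon_i\le(1-1/\bar t)^{n'}$. If all $\varepsilon_i=0$, then
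$$Q|_E=-\cos^{n-1}(\pi/n)\,\mathbf u_1\mathbf d_1^T.$$
In that case $W|_E$ has eigenvalues $0$ and $-(1-\alpha\sigma_{\min})\cos^n(\pi/n)$, so $\det(W|_E+\theta I)<0$ by (9). By compactness, the determinant stays negative for all $\alpha\in[0,\bar\alpha]$ once $n'$ is large. A negative determinant gives a real eigenvalue below $-\theta$.

For the last claim, take $\bar\alpha=4/((2+\gamma)\sigma_{\max})$, which is allowed because $\gamma\kappa>2$. Since $p\ge3$, all $B_j$ are orthogonal to $\mathbf u_p$. So for $\alpha>\bar\alpha$, $W$ has the eigenvalue $1-\alpha\sigma_{\max}<-\theta$. ∎

**Remark 5.1.** Under Assumption 4, both gradient estimators of [Wang, 2019] are bounded, so Theorem 5.2 applies on every sample path. For a small example, take $A=\operatorname{diag}(1,6)$, $r_j=|\cdot|$, $\tau_j=\rho+1$, and
$$B_j=(-\sin(j\pi/5),\cos(j\pi/5))^T,\qquad j=1,\dots,5.$$
Here $\frac{35}{36}\cos^5(\pi/5)>0.336>\frac13$ and $\varepsilon_i=1/(\rho+1)$. Hence for all large $\rho$ the method with $\gamma=1$ diverges, outside a slab, for every $G\succ0$ of the linearizing form and every batch size.

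We return to one block and allow a large proximal term.

**Theorem 5.3 (Large proximal terms).** Suppose $\sigma_{\min}$ is a multiple eigenvalue. Let $\gamma\le1$, $\lambda=\alpha\sigma_{\min}$, and $t=1+h$ with $h\ge1$. If
$$\gamma-\lambda\ge4\lambda\sqrt{h\gamma(1+h\lambda)},\tag{10}$$
then, for the unit sphere $C$ and every $\rho$, $\mathcal P(C)$ has an orbit on which $\|w^k\|$ is a positive constant.

*Proof.* By (10), $\lambda<\gamma$ and $\lambda\le1/4$. For $X>\lambda\gamma$, put
$$U=X-\lambda\gamma,\qquad J=(1+h\lambda)X/U,\qquad\psi=\lambda J+hU-h\lambda X.$$
At $U=U_1:=(\gamma-\lambda)/(2h)$ we have $X<1$, and (10) gives
$$\psi\le\lambda+h\lambda^2+\frac{2h\gamma\lambda^2(1+h\lambda)}{\gamma-\lambda}+\frac{\gamma-\lambda}2\le\lambda+\frac{11}{16}(\gamma-\lambda)<\gamma.$$
At $X=4$ we have $\psi\ge h(4-5\lambda)>\gamma$. So we can fix $X<4$ with $U>U_1$ and $\psi=\gamma$. For this $X$, (10) gives
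$$J\le(1+h\lambda)\Big(1+\frac{\lambda\gamma}{U_1}\Big)\le1+\frac h4+\frac12\sqrt{h\gamma(1+h\lambda)}<t.$$

Identify $\operatorname{span}(\mathbf u_1,\mathbf u_2)$ with $\mathbf C$. Choose a nonreal $o$ with $|o|=1$ and $|1-o|^2=X$. Put $\varpi=1-o$, so that $\varpi^2=-Xo=X(\varpi-1)$. Define
$$y^1=U-\lambda\varpi\ne0,\qquad y^0=oy^1,\qquad w^0=(1-\lambda)\varpi^2,\qquad\zeta^0=-(1-\lambda)\gamma\varpi.$$
Substituting in (7) gives $s^0=\gamma\varpi-X$, $w^1=w^0/o$ and $\zeta^1=\zeta^0/o$. Moreover, since $\psi=\gamma$,
$$\begin{aligned}ty^0+w^0-\zeta^0&=ty^1-h\varpi y^1+s^0\\&=ty^1-(1+h\lambda)X+(\gamma-hU+h\lambda X)\varpi=(t-J)y^1.\end{aligned}$$
Divide all these vectors by $|y^1|$. As $t>J$, the vector $y^1$ is the unique projection in (8). One step therefore rotates $(y,w,\zeta)$ by $1/o$, and by symmetry so does every later step. ∎

**Remark 5.2.** In this setting, convergence on all $\mathcal P(C)$ requires $\lambda<2/\kappa$, by Lemma 5.5(a), and the failure of (10). For fixed $h$ this forces $\gamma\kappa<2+\mathcal O(\kappa^{-1/2})$ as $\kappa\to\infty$. For $\gamma=1$ it forces $\tau_1/\rho=\Omega(\kappa^{3/2})$.

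**Remark 5.3.** Suppose step 3 is $x^{k+1}=x^k-\rho^{-1}\Omega g^k$ for a fixed $\Omega\succ0$. The substitution $x=\Omega^{1/2}x'$ gives Algorithm 1 with $\Lambda=A\Omega A^T$. Such a preconditioner is therefore safe if $\|I-A\Omega A^T\|<\theta$, and unsafe if this norm exceeds $\theta$. For $\gamma=1$ the critical error is $1/3$.

**Remark 5.4.** We do not decide the endpoint $\alpha\sigma_{\min}=2\gamma/(2+\gamma)$, which does not affect the criterion $\gamma\kappa<2$. We also do not determine the threshold for a prescribed number of convex blocks, which may be larger.

## 6 Simple Mini-Batch Estimator

From now on we scale the constraint and the $y_j$ so that $\|A\|=1$ and $\|B_j\|\le1$, and we measure $\mathcal E$ in these units. Proximal points are selected measurably. We use
$$\alpha=1,\qquad\gamma=\frac1{2\kappa},\qquad\rho=48\kappa L,\qquad\tau_j=2\rho.\tag{11}$$
Each eigenvalue $\lambda$ of $\Lambda$ lies in $[2\gamma,1]$, and $\chi^{-2}\ge1-\gamma\ge1-\lambda$. Hence $\varphi(\lambda)\ge1-\frac\lambda2-\frac{1-\lambda}2=\frac12$. So (2) holds, $\mu\ge1/2$ and $\chi\le4/3$. It follows that (3) holds and $\Gamma\le(m+2)^2$. Lemma 5.3 becomes
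$$\sum_{k<K}\mathcal E_k\le(m+2)^2(2\rho\Delta+200\Sigma_K),\qquad\sum_{k<K}\|x^{k+1}-x^k\|^2\le\frac{4\Delta}\rho+\frac{384}{\rho^2}\Sigma_K.\tag{12}$$
The quantity $\Delta$ hides no factor of $\kappa$. For a feasible start with $z^0=0$, (4) gives
$$\Delta\le F(x^0)+\sum_jr_j(y_j^0)-\Phi^*+\frac{\|\nabla F(x^0)\|^2}{8L}.$$

Let $f_{i,\mathcal B}$ denote the average over a batch $\mathcal B$. The mini-batch estimator draws three independent batches of size $S$ and sets
$$Y^k=f_{1,\mathcal S}(x^k),\qquad Z_1^k=f'_{1,\mathcal B_1}(x^k),\qquad Z_2^k=f'_{2,\mathcal B_2}(Y^k).\tag{13}$$
Here and in Section 7 we take $v^k=(Z_1^k)^T\Pi(Z_2^k)$, where $\Pi$ projects onto the ball of radius $\ell_2$. Projections are used for the same purpose in [Jiang et al., 2022]. Adding and subtracting $f_1'(x^k)^T\Pi(Z_2^k)$ gives
$$\|e^k\|\le\ell_2\|Z_1^k-f_1'(x^k)\|+\ell_1\|Z_2^k-f_2'(Y^k)\|+\ell_1L_2\|Y^k-f_1(x^k)\|.\tag{14}$$
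Put $V=3(\ell_2^2\sigma_1^2+\ell_1^2\sigma_2^2+\ell_1^2L_2^2\delta^2)$. Below, $\mathcal O(\cdot)$ hides dependence on $m,L,\Delta,V$ only.

**Theorem 6.1 (Total sampling complexity).** With (11) and (13), Algorithm 1 finds an $\epsilon$-stationary point in $\mathcal O(\kappa\epsilon^{-2})$ iterations, using $\mathcal O(\kappa\epsilon^{-4})$ samples.

*Proof.* By (14), $\mathbf E\|e^k\|^2\le V/S$. By (12), the output satisfies
$$\mathbf E\,\mathcal E\le(m+2)^2\Big(\frac{96\kappa L\Delta}K+\frac{200V}S\Big).$$
Take $K$ of order $\kappa\epsilon^{-2}$ and $S$ of order $\epsilon^{-2}$. ∎

## 7 SARAH/SPIDER Estimator

Poor conditioning increases the number of steps but also shortens them, and a recursive estimator benefits from short steps. We use the estimator of [Nguyen et al., 2017; Fang et al., 2018], nested as in [Zhang and Xiao, 2019].

When $q$ divides $k$, use (13). Otherwise draw three independent batches of size $b$ and set
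$$\begin{aligned}Y^k&=Y^{k-1}+f_{1,\mathcal S}(x^k)-f_{1,\mathcal S}(x^{k-1}),\\Z_1^k&=Z_1^{k-1}+f'_{1,\mathcal B_1}(x^k)-f'_{1,\mathcal B_1}(x^{k-1}),\\Z_2^k&=Z_2^{k-1}+f'_{2,\mathcal B_2}(Y^k)-f'_{2,\mathcal B_2}(Y^{k-1}).\end{aligned}\tag{15}$$
In the finite sum case, (13) is computed from the full sums, and $V/S$ below is read as $0$.

**Lemma 7.1 (Stationary point convergence).** Let $n$ be the number of samples used by (13). Take $b=\lceil\sqrt n/\kappa\rceil$, $q=\lceil\kappa\sqrt n/2\rceil$ and the parameters (11). Then $K$ iterations use at most $n+K(5\sqrt n/\kappa+3)$ samples, and the output satisfies
$$\mathbf E\,\mathcal E\le200(m+2)^2\Big(\frac{\kappa L\Delta}K+\frac{2V}S\Big).$$

*Proof.* The number of samples is at most $\lceil K/q\rceil n+3bK$, which gives the first claim.

Within an epoch, $\|Y^k-Y^{k-1}\|\le\ell_1\|x^k-x^{k-1}\|$, and each of the three errors in (14) is a martingale. The conditional second moments of their increments are at most $\|x^k-x^{k-1}\|^2/b$ times $L_1^2$, $\ell_1^2L_2^2$ and $\ell_1^2$, respectively. Therefore
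$$\mathbf E\|e^k\|^2\le\frac VS+\frac{6L^2}b\sum_{i=q\lfloor k/q\rfloor}^{k-1}\mathbf E\|x^{i+1}-x^i\|^2.$$
When we sum over $k$, each increment is counted at most $q-1\le\kappa^2b/2$ times. Since $3\kappa^2L^2=\rho^2/768$, the second bound in (12) yields
$$\mathbf E\Sigma_K\le\frac{KV}S+\frac{\rho\Delta}{192}+\frac12\mathbf E\Sigma_K.$$
The estimates $v^k$ are bounded, so $\mathbf E\Sigma_K$ is finite. Hence $\mathbf E\Sigma_K\le2KV/S+\rho\Delta/96$. Insert this in the first bound of (12) and divide by $K$. ∎

Put $\bar\epsilon=\epsilon/(20(m+2))$ and $K=1+\lfloor\kappa L\Delta/\bar\epsilon^2\rfloor$.

### 7.1 Finite Sum Case

**Theorem 7.1 (Total sampling complexity).** With the choices above, Algorithm 1 returns an $\epsilon$-stationary point after $\mathcal O(\kappa\epsilon^{-2})$ iterations. The number of samples is
$$\mathcal O\Big((2N_1+N_2)+\big(\sqrt{2N_1+N_2}+\kappa\big)\epsilon^{-2}\Big).$$

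*Proof.* Apply Lemma 7.1 with $n=2N_1+N_2$ and $V/S=0$. ∎

### 7.2 Online Case

**Theorem 7.2 (Total sampling complexity).** With the choices above and $S=1+\lfloor2V/\bar\epsilon^2\rfloor$, Algorithm 1 returns an $\epsilon$-stationary point after $\mathcal O(\kappa\epsilon^{-2})$ iterations, using $\mathcal O(\epsilon^{-3}+\kappa\epsilon^{-2})$ samples.

*Proof.* Lemma 7.1 gives $\mathbf E\,\mathcal E\le400(m+2)^2\bar\epsilon^2=\epsilon^2$. The sample count follows from $n=3S=\mathcal O(\epsilon^{-2})$. ∎

**Remark 7.1.** The rates stated in [Wang, 2019] thus hold without matrix inversion for every full row rank $A$, and for nonconvex penalties, once the dual step is shortened. Their constants do not depend on $\kappa$ as long as $\kappa\le\sqrt N$ in the finite sum case, or $\kappa\le1/\epsilon$ online. By Theorem 5.1, the dual stepsize in (11) is within a factor of four of the supremum of the safe ones.
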